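# LOWER BOUNDS FOR FINDING COMMON SOLUTIONS OF MONOTONE EQUILIBRIUM AND VARIATIONAL INEQUALITY PROBLEMS FROM FORWARD–BACKWARD STEPS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study arbitrary methods which seek a common solution of two or more generalized equilibrium problems with monotone $L$-Lipschitz mappings, and which access these problems only by evaluating their forward–backward maps at feasible points, with steps at least $r>0$. In a separable infinite-dimensional Hilbert space, no such method converges to a common solution for all solvable pairs of variational inequalities, even weakly and however small $rL$ is. If a common solution lies within distance $R$ of the starting point, the best residual that can be guaranteed independently of the dimension tends to exactly $rLR$. In $\mathbb R^d$, every fixed smaller residual requires a number of evaluations exponential in $d$, even for randomized methods and affine mappings. In particular, a convergence theorem of Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye is false, and no other algorithm using the same maps and the same range of steps can restore it.

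2010 *Mathematics Subject Classification* 47H05, 47J20, 47J25, 65K15, 68Q25.

**KEYWORDS**: Equilibrium problems, variational inequality problems, monotone mappings, forward–backward map, common solutions, lower bounds.

### INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. A mapping $B:C\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ on $C$. It is *$\gamma$-inverse strongly monotone*, where $\gamma>0$, if this inner product is at least $\gamma\|Bx-By\|^2$. All bifunctions $f:C\times C\to\mathbb R$ in this paper satisfy the usual conditions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The *generalized equilibrium problem* for $(f,B)$ has the solution set
$$GEP(f,B)=\{u\in C: f(u,y)+\langle Bu,y-u\rangle\ge0\ \ \forall\,y\in C\}.$$
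For $f=0$ it is a variational inequality, and we write $VI(B,C)$. Given $\lambda>0$ and $x\in C$, exactly one $u\in C$ satisfies
$$f(u,y)+\langle Bx,y-u\rangle+\tfrac1\lambda\langle y-u,u-x\rangle\ge0\qquad\forall\,y\in C.\tag{1}$$
We put $T_\lambda x=u$ and call $T_\lambda$ the *forward–backward map* with step $\lambda$. Its fixed point set is $GEP(f,B)$. If $f=0$, then $T_\lambda=P_C(I-\lambda B)$.

Many schemes for common solutions use $B$ only through these maps. For a nonexpansive mapping $S$ and a $\gamma$-inverse strongly monotone $B$, Takahashi and Toyoda [16] obtained weak convergence of
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nBx_n)$$
to a fixed point of $S$ in $VI(B,C)$, with steps in a compact subinterval of $(0,2\gamma)$. Iiduka and Takahashi [11] gave a strongly convergent variant, and Moudafi [12] treated generalized equilibrium problems. For mappings that are only monotone and Lipschitz, strongly convergent hybrid methods are due to Nadezhkina and Takahashi [13] and to Censor, Gibali, Reich and Sabach [6]. These methods need extragradient values $P_C(x-\lambda By)$ with $y\neq x$.

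Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye [1] proposed to dispense with both inverse strong monotonicity of $B$ and extragradient values. They considered two problems $(f_k,B_k)$, with forward–backward maps $T_{k,\lambda}$, together with fixed point problems and operator equations. Take a Hilbert space, and take their additional mappings to be $I$ and $0$ respectively. Their scheme becomes
$$\begin{cases}w_n=\beta T_{1,r_n}x_n+(1-\beta)T_{2,r_n}x_n,\\ C_{n+1}=\{z\in C_n:\|z-w_n\|\le\|z-x_n\|\},\qquad C_0=C,\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{2}$$
Theorem 1 of [1] asserts strong convergence to a common solution whenever one exists, the $B_k$ are continuous and monotone, and $\inf r_n>0$. The proof uses Lemma 10 of [1], according to which $T_\lambda$ is firmly nonexpansive. The familiar example of a plane rotation shows that this lemma fails. It does not show whether a better algorithm could extract a common solution from the same maps.

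The purpose of this paper is to prove that none can, and to find the accuracy that remains attainable. For monotone $L$-Lipschitz mappings and steps at least $r$, Theorem 1 excludes every convergent method in a separable infinite-dimensional Hilbert space. Theorem 2 identifies $rLR$ as the exact limit of dimension-free accuracy for two or more problems. Theorem 3 shows that the complexity in $\mathbb R^d$ is bounded above this value and exponential in $d$ below it.

The closest lower bounds known to us are those of Hirsch, Papadimitriou and Vavasis [10] and Attias *et al.* [2] for fixed points of general Lipschitz maps. They impose no monotone structure, whereas our exponential examples are monotone affine variational inequalities. On the positive side, Diakonikolas [8] attains residuals arbitrarily close to $(\Lambda-1)D$, independently of the dimension, for one $\Lambda$-Lipschitz self-map of a convex set of diameter $D$, where $\Lambda>1$. Bravo, Cominetti and Lee [4] improved this to $(1-1/\Lambda)D$. Remark 2 compares these values with our threshold.

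### PRELIMINARIES

Throughout, $r,L>0$ are fixed and
$$\kappa=rL.$$
A *system* on $C$ consists of pairs $(f_k,B_k)$, $k=1,\dots,q$, such that each $B_k:C\to H$ is monotone and $L$-Lipschitz and
$$F:=\bigcap_{k=1}^qGEP(f_k,B_k)\ne\emptyset .$$
The *residual* of $x\in C$ is $\operatorname{res}(x)=\max_k\|x-T_{k,r}x\|$. It vanishes exactly on $F$.

A *deterministic method* knows $H,C,q,r,L$ and a starting point $x_0\in C$. When a bound $R\ge\operatorname{dist}(x_0,F)$ is specified, it also knows $R$. In round $n$ it chooses a query $z_n\in C$ and a step $r_n\ge r$. It receives all the vectors $T_{k,r_n}z_n$ and then announces a point $x_n\in C$. Its choices are arbitrary functions of the answers received so far, defined for all histories. We assume no continuity, span condition or bound on computation. A *randomized method* depends in addition, measurably, on a random seed.

Our examples belong to one of two settings.

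- **(V)** The set $C$ is bounded and every $f_k$ is zero. The method may use any steps $r_n\ge r$.
- **(U)** We have $C=H$ and $f_k(x,y)=\langle A_kx,y-x\rangle$, with $A_k$ continuous, affine and monotone. The method uses the constant step $r_n=r$.

In (U) we have $T_{k,r}=(I+rA_k)^{-1}(I-rB_k)$. This setting shows that Theorems 1 and 2 do not depend on confining the queries to a proper subset of $H$.

We need four known facts.

**Lemma 1** ([3], [7]). *Let $f$ satisfy (A1)–(A4) and let $\lambda>0$. For each $x\in H$ there is a unique $u=Q_\lambda x\in C$ with $f(u,y)+\lambda^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The resolvent $Q_\lambda$ is firmly nonexpansive:*
$$\|Q_\lambda x-Q_\lambda x'\|^2\le\langle Q_\lambda x-Q_\lambda x',x-x'\rangle .$$
*Its fixed point set is the closed convex set $GEP(f,0)$.*

Thus $T_\lambda=Q_\lambda(I-\lambda B)$. Applying the lemma to $f_k(x,y)+\langle B_kx,y-x\rangle$ shows that $F$ is closed and convex.

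**Lemma 2** (Rogers [15]). *There is an absolute constant $c_0$ such that a ball of radius $\Lambda>1$ in $\mathbb R^d$ can be covered by at most $c_0d^{5/2}\Lambda^d$ unit balls.*

**Lemma 3.** *Let $v$ be uniformly distributed on the unit sphere of $\mathbb R^m$, $m\ge2$. For $y\in\mathbb R^m$ and $0<\delta<1$,*
$$\Pr\{\langle y,v\rangle>\delta\|y\|\}\le\tfrac12(1-\delta^2)^{(m-1)/2}.$$

***Proof.*** For $y\ne0$ the probability is $\int_0^{\arccos\delta}\sin^{m-2}\varphi\,d\varphi$ divided by $2\int_0^{\pi/2}\sin^{m-2}\psi\,d\psi$. Substitute $\sin\varphi=\sqrt{1-\delta^2}\,\sin\psi$ and use $\cos\psi\le\cos\varphi$. ∎

**Lemma 4** (Wittmann [17]). *If $S:C\to C$ is nonexpansive and has a fixed point, and $y_0\in C$, then $y_{n+1}=\frac1{n+2}y_0+\frac{n+1}{n+2}Sy_n$ converges strongly to the fixed point of $S$ nearest to $y_0$.*

### RESULTS

Let $Y$ be a nonzero Hilbert space, and write points of $\mathbb R\oplus Y$ as $x=(t,y)$. For $0<\rho<\kappa$ put
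$$C_\rho=\{(t,y):|t|+\rho\|y\|\le\rho\},\qquad s=(\rho,0),\qquad \Delta(\rho)=\frac{\rho(\kappa-\rho)}{1+\kappa\rho}\in(0,1).$$
The set $C_\rho$ is a double cone with apexes $\pm s$. Fix $0\le\delta<\Delta(\rho)$ and put
$$\mu=\rho(\kappa-\rho)-(1+\kappa\rho)\delta>0,\qquad M=2L+\frac1{2r\rho\mu}.$$
For $v\in Y$ with $\|v\|\in\{0,1\}$, define
$$B^v(t,y)=L\big(\langle y,v\rangle,\,-tv\big)-\big(M,\ \rho(M-L)v\big).\tag{3}$$
The linear part of $B^v$ is skew and has norm at most $L$, so $B^v$ is monotone and $L$-Lipschitz. We say that $(t,y)$ *sees* $v$ if $\langle y,v\rangle>\delta\|y\|$.

The following lemma is the main construction. For a unit vector $v$, a whole edge of the cone consists of solutions. Yet every query that does not see $v$ returns the same endpoint of this edge.

**Lemma 5.**

*(a) $VI(B^0,C_\rho)=\{s\}$. If $\|v\|=1$, then $VI(B^v,C_\rho)$ is the segment joining $s$ to $(0,v)$.*

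*(b) If $x\in C_\rho$ does not see $v$, then $P_{C_\rho}(x-\lambda B^vx)=s$ for every $\lambda\ge r$. For $v=0$ this applies to every $x\in C_\rho$.*

***Proof.*** For $x=(t,y)\in C_\rho$ put
$$\xi=\rho-t,\qquad\eta=\langle y,v\rangle,\qquad\ell=\xi-\rho\eta .$$
Then $|\eta|\le\|y\|\le1$ and $\rho\|y\|\le\xi\le2\rho$, so $\ell\ge0$. Use primes for the quantities attached to a second point $x'\in C_\rho$. From (3),
$$\langle B^vx,x'-s\rangle=(M-L\eta)\xi'+(L\xi-M\rho)\eta'=(M-L\eta)\ell'+L\ell\eta'.\tag{4}$$
In particular, $\langle B^vx,x-s\rangle=M\ell$.

(a) If $x$ is a solution, testing with $s$ gives $\ell=0$. Conversely, if $\ell=0$, then (4) gives $\langle B^vx,x'-x\rangle=(M-L\eta)\ell'\ge0$. So the solutions are the points with $\ell=0$, that is, with $\xi=\rho\|y\|=\rho\langle y,v\rangle$. These are the stated sets.

(b) We must prove that
$$\langle x-s,x'-s\rangle\le\lambda\langle B^vx,x'-s\rangle\qquad\forall\,x'\in C_\rho .$$
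Since $\rho\|y'\|\le\xi'$, the vector $x'-s$ is a nonnegative multiple of $(0,u)-s$ for some $u$ with $\|u\|\le1$. We may therefore assume $x'=(0,u)$.

Put $h=1-\langle u,v\rangle\ge0$. Then $\ell'=\rho h$ and $\eta'=1-h$. By (4) and $\xi\le2\rho$,
$$r\langle B^vx,x'-s\rangle=\kappa\ell+rh(\rho M-L\xi)\ge\kappa\ell+\frac h{2\mu}\ge0.\tag{5}$$
Next, $\|u-v\|\le\sqrt{2h}\le\mu+h/(2\mu)$ and $\|y\|\le1$. Hence
$$\langle x-s,x'-s\rangle=\rho\xi+\langle y,u\rangle\le\rho\xi+\eta+\mu\|y\|+\frac h{2\mu}.\tag{6}$$
Finally, $\xi\ge\rho\|y\|$ and $\eta\le\delta\|y\|$ give
$$\kappa\ell-\rho\xi-\eta=(\kappa-\rho)\xi-(1+\kappa\rho)\eta\ge\mu\|y\|.\tag{7}$$
Inequalities (5)–(7) prove the claim for $\lambda=r$. It follows for $\lambda\ge r$ because the left side of (5) is nonnegative. ∎

**Remark 1.** Take $Y=\mathbb R$, $v=1$, $r=L=1$, $\rho=\frac12$ and $\delta=0$, and add the mirror image of the resulting problem. This gives
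$$C=\{(t,y):2|t|+|y|\le1\},\qquad B_1(t,y)=(y-6,\,-t-\tfrac52),\qquad B_2(t,y)=(6-y,\ t-\tfrac52).$$
The only common solution of the two variational inequalities is $(0,1)$. The two forward–backward maps send the origin to $(\pm\frac12,0)$. With $x_0=0$, $\beta=\frac12$ and any $r_n\ge1$, scheme (2) therefore has $w_n=x_n=0$ and $C_n=C$ for all $n$. Thus Theorems 1–4 and Corollaries 2–5 of [1] already fail in the plane. The example does not affect Corollaries 1 and 6 of [1], where $B_k=0$.

There is a counterpart of Lemma 5 for setting (U).

**Lemma 6.** *Let $0<\theta<1$ and $\|v\|\in\{0,1\}$. On $C=\mathbb R\oplus Y$ put $e=(1,0)$, $\nu=(1,\kappa v)$ and*
$$\tilde B^v(t,y)=L(\langle y,v\rangle,-tv),\qquad A^vx=-\tilde B^vx+\frac{\theta}{r(1-\theta)}\big(\langle\nu,x\rangle-\kappa\big)\nu .$$
*Both mappings are monotone, and $\tilde B^v$ is $L$-Lipschitz. The problem with bifunction $\langle A^vx,x'-x\rangle$ and mapping $\tilde B^v$ has the forward–backward map*
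$$T_rx=x+\theta\big(\kappa-t-\kappa\langle y,v\rangle\big)e.\tag{8}$$
*Its solution set is $\{(t,y):t+\kappa\langle y,v\rangle=\kappa\}$.*

***Proof.*** The map $\tilde B^v$ is skew, with norm at most $L$. The map $A^v$ is the sum of a skew map and the gradient of a convex quadratic function.

Put $\ell=\kappa-\langle\nu,x\rangle$ and $u=x+\theta\ell e$. Then $\kappa-\langle\nu,u\rangle=(1-\theta)\ell$ and $(I-r\tilde B^v)e=\nu$. Therefore
$$u+rA^vu=(I-r\tilde B^v)u-\theta\ell\nu=(I-r\tilde B^v)x .$$
This proves (8), and the solutions are the fixed points of (8). ∎

We now exclude every convergent method. Only one of the two problems needs to be hidden. If $Z\subset C$ is nonempty, closed and convex, then $L(I-P_Z)$ is monotone and $L$-Lipschitz. Its variational inequality on $C$ has solution set $Z$, as one sees by testing at $x$ with $P_Zx$.

**Theorem 1.** *Let $H$ be a separable infinite-dimensional Hilbert space and let $r,L>0$. In each of the settings (V) and (U) there are nonempty closed convex sets $Z\subset C\subset H$ with the following property. Put $f_2=0$ and $B_2=L(I-P_Z)$. For every deterministic method, even one that knows $Z$, there is a pair $(f_1,B_1)$ in that setting, with $B_1$ affine, monotone and $L$-Lipschitz, such that $F=GEP(f_1,B_1)\cap Z$ is nonempty and*

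*(i) $\{x_n\}$ does not converge weakly to a point of $F$;*

*(ii) $\limsup_{n}\operatorname{dist}(x_n,F)\ge\frac13$.*

*In setting (V), for every randomized method there is such a pair for which (i) and (ii) both hold with probability at least $\frac13$.*

***Proof.*** In setting (V) use the problems of Lemma 5 with $\rho=\kappa/2$ and $\delta=\Delta(\rho)/2$. In setting (U) use those of Lemma 6 with $\theta=\frac12$, and put $\rho=\kappa$. Take $Y=\ell_2$. In both settings the following hold.

- (P1) For $v=0$, every solution has $t=\rho$, and $(\rho,0)$ is a solution.
- (P2) For $\|v\|=1$, the point $(0,v)$ is a solution.
- (P3) If $y\perp v$, the forward–backward maps for $v$ and for $0$ agree at $(t,y)$, for every permitted step.

*The family of systems.* Index blocks by $\iota=(j,m)$, where $j\ge1$ and $m\ge0$, and put $\sigma_\iota=2^{-j-m}$. Identify $H$ with the Hilbert sum
$$\ell_2\oplus\bigoplus_\iota(\mathbb R\oplus Y).$$
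Write its points as $x=(a,(x_\iota))$, where $a=(a_0,a_1,\dots)$ and $x_\iota=(t_\iota,y_\iota)$. In (V) let
$$C=\{a:\|a\|\le2\}\times\prod_\iota\sigma_\iota C_\rho ,$$
which is bounded, closed and convex. In (U) let $C=H$.

Let $\mathbf v=(v_\iota)$ be a family of vectors of norm $0$ or $1$. Call the block $\iota$ *open* if $v_\iota\ne0$, and *closed* otherwise. In (V) define
$$B_1x=\big(0,\ (\sigma_\iota B^{v_\iota}(x_\iota/\sigma_\iota))_\iota\big).$$
In (U) define $B_1$ and $A_1$ in the same way from $\tilde B^v$ and $A^v$. The linear parts of the blocks are uniformly bounded and their constant terms are square summable. These are therefore continuous affine monotone mappings, and $B_1$ is $L$-Lipschitz. The forward–backward map fixes $a$ and acts separately on each block. Consequently $x\in C$ solves the first problem if and only if each $x_\iota/\sigma_\iota$ solves the problem belonging to $v_\iota$.

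Put $\tau_\iota=t_\iota/(\rho\sigma_\iota)$. Let $Z$ be the set of $x\in C$ which satisfy, for all $j\ge1$,
$$\begin{aligned}&\tau_{j,m}\le1-a_j\quad(m\ge1),&&\tau_{j,0}\le a_1+\dots+a_j,\\ &0\le a_j\le a_0\quad(j\text{ odd}),&&0\le a_j\le1-a_0\quad(j\text{ even}).\end{aligned}\tag{9}$$
This set is closed and convex, contains $0$, and does not depend on $\mathbf v$. Let $\pi_j=1$ for odd $j$ and $\pi_j=0$ for even $j$. Define the weakly open sets
$$W_j=\{x\in H:a_j>\tfrac23,\ |a_0-\pi_j|<\tfrac13\}.$$

*The choice of $\mathbf v$.* Begin in stage $1$ with all blocks closed. Suppose that round $n$ takes place in stage $j$. Answer the query using the current $\mathbf v$, and read the announced point $x_n$.

- If $x_n\notin W_j$, open the first closed block among $(j,1),(j,2),\dots$ and remain in stage $j$.
- If $x_n\in W_j$, open the block $(j,0)$ and pass to stage $j+1$.

To open a block $\iota$, choose a unit vector $v_\iota$ orthogonal to the components $y_\iota$ of $z_1,\dots,z_n$.

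Each entry changes at most once, so this defines a limiting family $\mathbf v$. By (P3), every answer given is correct for this family. Hence $\{x_n\}$ is the output of the method on one fixed system. By (P1), every solution of its first problem has $\tau_\iota=1$ in each closed block.

*Case 1: some stage $j$ never ends.* All blocks $(j,m)$ with $m\ge1$ are then open, as are all $(i,0)$ with $i<j$. The block $(j,0)$ is closed. For each $i\ne j$, some block $(i,m)$ with $m\ge1$ is closed.

By (9), every point of $F$ has $a_i=0$ for $i\ge1$, $i\ne j$, and has $a_j\ge1$. Since (9) also gives $0\le a_0\le1$, it follows that $a_j=1$ and $a_0=\pi_j$. Conversely, take this $a$, and take $x_\iota=\sigma_\iota(0,v_\iota)$ in open blocks and $x_\iota=\sigma_\iota(\rho,0)$ in closed blocks. This point satisfies (9), and it solves the first problem by (P1) and (P2). Thus $F\ne\emptyset$.

The weakly open set $W_j$ contains every point at distance less than $\frac13$ from $F$. Since $x_n\notin W_j$ for all large $n$, both (i) and (ii) hold.

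*Case 2: every stage ends.* All blocks $(j,0)$ are then open, and for each $j$ some block $(j,m)$ with $m\ge1$ is closed. So every point of $F$ has $a_j=0$ for all $j\ge1$. Taking $a=0$ and choosing the $x_\iota$ as in Case 1 shows that $F\neq\emptyset$.

Let $n_j$ be the last round of stage $j$. Since $x_{n_j}\in W_j$, we have $\operatorname{dist}(x_{n_j},F)>\frac23$. Moreover, the coordinate $a_0$ of $x_{n_j}$ is alternately above $\frac23$ and below $\frac13$. Again (i) and (ii) hold.

*Randomized methods in (V).* We construct nonrandom families $\mathbf v^0=0,\mathbf v^1,\dots$. At step $n$, run the method for $n$ rounds on $\mathbf v^{n-1}$. Select a block by the rule above, with the test $x_n\in W_j$ replaced by $\Pr\{x_n\in W_j\}>\frac23$.

A point sees only finitely many members of an orthonormal basis of $Y$. We can therefore open the selected block with a basis vector such that the event $E_n$, that one of these $n$ queries sees it in that block, has probability at most $2^{-n}$. This defines $\mathbf v^n$.

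Outside $\bigcup_{i\ge n}E_i$, Lemma 5(b) shows inductively that the first $n$ rounds agree for $\mathbf v^{n-1},\mathbf v^n,\dots$, and that their queries see none of the added vectors. These rounds then also agree with those for the limiting family $\mathbf v$. The exceptional event has probability at most $2^{1-n}$.

Now run the method on $\mathbf v$. In Case 1 we obtain $\limsup_n\Pr\{x_n\in W_j\}\le\frac23$. Hence, with probability at least $\frac13$, we have $x_n\notin W_j$ infinitely often. In Case 2 we obtain $\liminf_j\Pr\{x_{n_j}\in W_j\}\ge\frac23$. Hence, with probability at least $\frac23$, we have $x_{n_j}\in W_j$ for infinitely many odd $j$. The same is true for even $j$, and both events occur with probability at least $\frac13$. In either case (i) and (ii) follow as before. ∎

The set $Z$ is also the fixed point set of the nonexpansive mapping $P_Z$. Since Hilbert spaces are $2$-uniformly convex and uniformly smooth, we obtain the following corollary.

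**Corollary 1.** *No algorithm which accesses $(f_k,B_k)$ only through the maps $T_{k,r_n}$, with $r_n\ge c_1$ for a fixed $c_1>0$, can give the conclusion of Theorem 1 of [1] under its hypotheses. This remains so in $\ell_2$ for one monotone affine variational inequality together with one completely known nonexpansive mapping.*

We next determine how small the residual can be made. The upper bound comes from a relaxed projection step.

**Lemma 7.** *Consider any system, a point $z_1\in C$ and a number $R>0$. Let $g_n$ be a vector of largest norm among $z_n-T_{k,r}z_n$, $1\le k\le q$. Put*
$$\alpha_n=\max\{\|g_n\|-\kappa R,\,0\},\qquad z_{n+1}=z_n-\alpha_n\frac{g_n}{\|g_n\|},$$
*with $z_{n+1}=z_n$ when $\alpha_n=0$. Then every $z_n$ lies in $C$. If $\operatorname{dist}(z_1,F)\le R$, then*
$$\min_{n\le N}\operatorname{res}(z_n)\le\kappa R+R/\sqrt N\qquad(N\ge1).$$

***Proof.*** The point $z_{n+1}$ lies between $z_n$ and some $T_{k,r}z_n$, so it belongs to $C$.

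Choose $p\in F$ with $\|z_1-p\|\le R$. For $x\in C$ put $g=x-T_{k,r}x$ and $b=r(B_kx-B_kp)$. Firm nonexpansiveness in Lemma 1 gives $\langle x-p-g,\ g-b\rangle\ge0$. Since $\langle x-p,b\rangle\ge0$ and $\|b\|\le\kappa\|x-p\|$, we obtain
$$\langle g,x-p\rangle\ge\|g\|\big(\|g\|-\kappa\|x-p\|\big).\tag{10}$$
If $\|z_n-p\|\le R$, then (10) yields $\|z_{n+1}-p\|^2\le\|z_n-p\|^2-\alpha_n^2$. By induction, $\sum_{n\le N}\alpha_n^2\le R^2$. Hence some $\alpha_n$ with $n\le N$ is at most $R/\sqrt N$. ∎

Fix $q\ge2$ and $R>0$. Let $\mathcal E_N$ be the infimum of the numbers $\varepsilon$ with the following property: for every $C\subset H$ and $x_0\in C$, some deterministic method achieves $\operatorname{res}(x_N)\le\varepsilon$ on every system of $q$ problems with $\operatorname{dist}(x_0,F)\le R$.

**Theorem 2.** *Let $H$ be infinite-dimensional and let $q\ge2$. For every $N\ge1$,*
$$rLR\le\mathcal E_N\le rLR+\frac R{\sqrt N}.$$
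*More precisely, let $0<\varepsilon<rLR$. In each of the settings (V) and (U) there is a set $C$ containing $x_0=0$ such that, for every deterministic method and every $N$, some system with affine $B_k$ and $\operatorname{dist}(x_0,F)=R$ satisfies*
$$\operatorname{res}(x_N)>\varepsilon,\qquad\operatorname{dist}(x_N,F)\ge R .$$

***Proof.*** The upper bound is Lemma 7. For the lower bound we may take $R=1$, since we can replace $C$ by $RC$ and each mapping $B$ by $RB(\cdot/R)$.

Write $H=\mathbb R\oplus Y$ and $\Sigma(t,y)=(-t,y)$. For a unit vector $v$, let the first problem be that of Lemma 5, with $\varepsilon<\rho<\kappa$, in setting (V). In setting (U) let it be that of Lemma 6, with $\theta\kappa>\varepsilon$. Obtain the second problem by conjugating the mappings by $\Sigma$, and repeat it if $q>2$. The common solution set is
$$F=\{(0,v)\}\quad\text{in (V)},\qquad F=\{(0,y):\langle y,v\rangle=1\}\quad\text{in (U)}.$$

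Run the method for $N$ rounds, giving it the answers belonging to $v=0$. Choose a unit vector $v$ orthogonal to the $Y$-components of $z_1,\dots,z_N$ and $x_N$. By Lemma 5(b) or (8), the run on the system belonging to $v$ is identical.

Write $x_N=(t,y)$. In (V),
$$\operatorname{res}(x_N)=\max\{\|x_N-s\|,\|x_N+s\|\}\ge\rho>\varepsilon .$$
In (U),
$$\operatorname{res}(x_N)=\theta\max\{|\kappa-t|,|\kappa+t|\}\ge\theta\kappa>\varepsilon .$$
In both settings $y\perp v$ gives $\operatorname{dist}(x_N,F)\ge1$. ∎

**Remark 2.** Each $T_{k,r}$ is $\sqrt{1+\kappa^2}$-Lipschitz, and for $\kappa<1$ the set $RC_\rho$ has diameter $2R$. By [8, Corollary 1], either problem alone can therefore be solved on this set to residual $\kappa^2R$, in a number of evaluations independent of the dimension. The larger threshold $\kappa R$ arises from requiring one point to serve both problems.

In finite dimension the threshold separates two orders of complexity. Let $N(d,\varepsilon)$ be the least $N$ with the following property: for every $C\subset\mathbb R^d$ and $x_0\in C$, some randomized method achieves $\operatorname{res}(x_N)\le\varepsilon$ with probability at least $\frac12$ on each system of $q$ problems with $\operatorname{dist}(x_0,F)\le R$.

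**Theorem 3.** *Let $q\ge2$, $d\ge3$ and $\varepsilon>0$.*

*(i) If $\varepsilon>\kappa R$, then $N(d,\varepsilon)\le\lceil R^2/(\varepsilon-\kappa R)^2\rceil$.*

*(ii) If $\varepsilon\le\kappa R$, then $N(d,\varepsilon)\le3c_0\,d^{5/2}\lceil d^2/\kappa^2\rceil\,(\kappa R/\varepsilon)^d$.*

*(iii) If $\varepsilon<\kappa R$, then*
$$N(d,\varepsilon)+1\ge(1-\delta_*^2)^{-(d-2)/2},\qquad\text{where }\ \delta_*=\sup_{\varepsilon/R<\rho<\kappa}\Delta(\rho)>0 .$$

*The upper bounds are attained by deterministic methods with constant step $r$. The lower bound already holds in setting (V) with affine mappings.*

***Proof.*** Part (i) is Lemma 7.

For (ii), put $R'=\frac d{d+1}\cdot\frac\varepsilon\kappa<R$. By Lemma 2, the ball of radius $R$ about $x_0$ is covered by at most $3c_0d^{5/2}(\kappa R/\varepsilon)^d$ balls of radius $R'$. Project their centres onto $C$. At least one projected centre is within distance $R'$ of $F$.

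From each projected centre run Lemma 7, with $R'$ in place of $R$, for $\lceil d^2/\kappa^2\rceil$ rounds. Announce the query with the least residual. This residual is at most $\kappa R'(1+1/d)=\varepsilon$.

For (iii), take $R=1$ and fix $\varepsilon<\rho<\kappa$ and $0<\delta<\Delta(\rho)$. Use the systems on $C_\rho$ from the proof of Theorem 2, with $Y=\mathbb R^{d-1}$. Suppose that a method succeeds on each of them in $N$ rounds with probability at least $\frac12$.

For each seed, run the method with the constant answers $s$ and $-s$. This produces $N+1$ points $z_1,\dots,z_N,x_N$ which do not depend on $v$. If none of them sees $v$, then by Lemma 5(b) the true run is identical and $\operatorname{res}(x_N)\ge\rho>\varepsilon$. Thus, for every unit vector $v$, one of these points sees $v$ with probability at least $\frac12$. Averaging over $v$ and using Lemma 3 gives
$$\tfrac12\le(N+1)\cdot\tfrac12(1-\delta^2)^{(d-2)/2}.$$
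Let $\delta\uparrow\Delta(\rho)$ and take the supremum over $\rho$. ∎

Put $K=\sqrt{1+\kappa^2}$. At $\rho=(K-1)/\kappa$ we have $\Delta(\rho)=(K-1)/(K+1)$. This gives the following corollary.

**Corollary 2.** *Let $q\ge2$. For fixed $\kappa$, $R$ and $0<\varepsilon<\kappa R$, we have $\log N(d,\varepsilon)=\Theta(d)$ as $d\to\infty$. If $\varepsilon\le R(K-1)/\kappa$ and $d\ge3$, then*
$$N(d,\varepsilon)+1\ge\Big(\frac{K+1}{2\sqrt K}\Big)^{d-2}\ge\Big(\frac{rL}4\Big)^{(d-2)/2}.$$
*In particular, for $\varepsilon<R$, no number of rounds suffices for all continuous monotone mappings, even in $\mathbb R^3$.*

By (3), one direct evaluation of $B^v$ at the origin reveals $v$, and hence the common solution of these examples. Their exponential cost is due entirely to observing $B^v$ through the forward–backward map.

We finish by checking that the lower bound on the steps cannot be removed from Theorem 1. The argument is a standard use of iterative regularization, in the spirit of Bruck [5].

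**Theorem 4.** *If arbitrarily small positive steps are permitted, there is a deterministic method which converges strongly to $P_Fx_0$ for every system with monotone $L$-Lipschitz mappings.*

***Proof.*** Let $S_k$ be the resolvent, with step $1$, of $f_k(x,y)+\langle B_kx,y-x\rangle$. Fix $a\in C$. For $x\in C$ and $u=T_{k,\lambda}x$, inequality (1) says that
$$u=S_k\big(u+\lambda^{-1}(x-u)+B_ku-B_kx\big).$$
Hence
$$\|u-S_ka\|\le D(x,\lambda):=\|u-a+\lambda^{-1}(x-u)\|+L\|x-u\|.\tag{11}$$
The method can compute $D(x,\lambda)$, and this quantity is continuous in $x$.

The map $x\mapsto(T_{k,\lambda}x+\lambda a)/(1+\lambda)$ sends $C$ into $C$. Its Lipschitz constant is at most $\sqrt{1+\lambda^2L^2}/(1+\lambda)$, so it is a contraction for small $\lambda$. At its fixed point $x_\lambda$ we have $x_\lambda-u=\lambda(a-x_\lambda)$, and therefore $D(x_\lambda,\lambda)=(1+L)\lambda\|a-x_\lambda\|$. By (11),
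$$\|a-x_\lambda\|\le\|a-S_ka\|+(2+L)\lambda\|a-x_\lambda\|.$$
It follows that $D(x_\lambda,\lambda)\to0$ as $\lambda\to0$. Interlace the Picard iterations of these maps for $\lambda=1,\frac12,\frac13,\dots$, and stop when $D$ is small enough. This computes $S_ka$ to any prescribed accuracy in finitely many rounds.

The mapping $S=\frac1q\sum_kS_k$ is nonexpansive. Its fixed point set is $F$, because the $S_k$ are firmly nonexpansive and $F\ne\emptyset$. Run the iteration of Lemma 4 from $x_0$, computing each $S_k$ to accuracy $2^{-n}$ at step $n$, and always announce the latest iterate. Its distance $d_n$ from the exact iterate satisfies
$$(n+2)d_{n+1}\le(n+1)d_n+(n+1)2^{-n}.$$
Thus $d_n\to0$, and Lemma 4 completes the proof. ∎

### CONCLUSION

The schemes of [11], [12] and [16] use forward–backward maps with steps bounded away from zero, and assume inverse strong monotonicity. Theorem 1 shows that this assumption cannot be weakened to monotonicity, as proposed in [1], by any change of algorithm that keeps the same maps and range of steps. This holds even for affine mappings with arbitrarily small Lipschitz constants. For Lipschitz mappings, convergence can be recovered by using extragradient values, as in [6] and [13], or arbitrarily small steps, as in Theorem 4.

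With steps at least $r$ and two or more problems, Theorems 2 and 3 locate the limit of dimension-free accuracy exactly at $rLR$. The complexity in $\mathbb R^d$ is bounded above this value, at most polynomial in $d$ at it, and exponential in $d$ below it. We have not determined the exact base of the exponential.

### ACKNOWLEDGMENT OF EARLIER IDEAS

Choosing hidden directions orthogonal to past queries is the resisting oracle technique of Nemirovsky and Yudin [14]. The argument by stages in Theorem 1 follows the pattern of Gold's proofs that certain classes cannot be identified in the limit [9]. Lemma 7 is the classical Fejér argument, applied to inequality (10).
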